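# A short proof of a corrected weak convergence theorem for a Bregman projection method with extrapolation in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Chen and Sunthrayuth state that their extrapolated Bregman projection method converges weakly to a dual solution of a quasi-monotone variational inequality. As printed, this theorem is false. Its proof tacitly uses two further conditions: the feasible zeros of the operator are dual solutions, and the gradient of the Bregman function is weakly sequentially continuous. We give a short proof of the theorem with these two conditions added and nothing else restricted. Two examples show that neither condition can be dropped. Under the original assumptions alone, the proof shows that the iterates are bounded and that all their weak cluster points solve the variational inequality.

*Key words and phrases.* Variational inequalities, quasi-monotone mappings, Bregman projection, Tseng's method, weak convergence.

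## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $A:E\to E^*$. The variational inequality and its dual have the solution sets
$$VI(C,A)=\{p\in C:\langle Ap,u-p\rangle\ge0\ \ \forall u\in C\},$$
$$DVI(C,A)=\{p\in C:\langle Au,u-p\rangle\ge0\ \ \forall u\in C\}.$$

For a monotone Lipschitz mapping on a Hilbert space, Tseng [11] proposed the iteration
$$y_n=P_C(w_n-\gamma Aw_n),\qquad w_{n+1}=y_n-\gamma(Ay_n-Aw_n).$$
Boţ, Csetnek and Vuong [4] studied its relaxed form for pseudo-monotone mappings. Liu and Yang [6] treated quasi-monotone mappings with finitely many zeros in $C\setminus DVI(C,A)$.

Wang, Zhang, Chen and Sunthrayuth [13] combined a Bregman version of Tseng's method with adaptive step sizes and an extrapolation modelled on Malitsky's golden ratio algorithm [7]. Their main result [13, Theorem 3.1] asserts that, under Conditions $(A_1)$–$(A_5)$ below, the iterates converge weakly to a point of $DVI(C,A)$.

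That statement is false. In a variant of a familiar example (compare [14]), take $E=\mathbb R$ with the Euclidean distance, $C=[-1,1]$ and $Ax=|x|$. All five conditions hold and $DVI(C,A)=\{-1\}$, but the method started at $0$ stays at $0$. We therefore prove the theorem with two added conditions, $(A_6)$ and $(A_7)$. The proof in [13] relies on both (Remark 3.2), and if either is omitted the iterates may have no weak limit at all (Section 4).

Our proof is shorter than the earlier ones in two places.

First, [13] follows two sequences at once. It builds a Lyapunov function from both and afterwards has to separate its terms. We eliminate one sequence, and the extrapolation becomes a relaxation parameter in Tseng's method. Two uses of the three-point identity then show that a single Bregman distance decreases. Alacaoglu, Böhm and Malitsky [1] used a similar elimination for the golden ratio algorithm, and the resulting estimate is of the kind found in [4, 10].

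Second, one must show that a weak cluster point is a dual solution or a zero of $A$. For this, [13] refers to [12, Lemma 3.4]. The usual argument, written out in [15, Proposition 3.4] and [8, Lemma 4.3], has nested case distinctions and a vanishing perturbation along $Ay_n/\|Ay_n\|^2$. We replace it by one inequality, obtained by applying quasi-monotonicity on a fixed ball. Related uses of a neighbourhood occur in the existence theory of Aussel and Hadjisavvas [2] and in quasi-convex subgradient methods [5].

The final step is the standard Bregman form of Opial's argument; compare [3].

Section 2 collects elementary facts, Section 3 contains the proof, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. A weak cluster point is the weak limit of a subsequence.

**Definition 2.1.** The mapping $A:E\to E^*$ is *quasi-monotone* if, for all $x,y\in E$,
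$$\langle Ax,y-x\rangle>0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0.$$
It is *pseudo-monotone* if the same conclusion follows from $\langle Ax,y-x\rangle\ge0$.

If $A$ is continuous, then $DVI(C,A)\subset VI(C,A)$: test the dual inequality at $p+t(u-p)$, divide by $t$, and let $t\downarrow0$.

**Definition 2.2.** The *Bregman distance* of a convex Gâteaux differentiable function $f:E\to\mathbb R$ is
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$
We call $f$

1. *$\kappa$-strongly convex*, where $\kappa>0$, if $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\kappa\|x-y\|^2$ for all $x,y$;
2. *strongly coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
3. *uniformly Fréchet differentiable on bounded sets* if $D_f(y+h,y)=o(\|h\|)$ as $h\to0$, uniformly for $y$ in each bounded set.

Let $f$ be a Legendre function with these three properties. Then $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$, where $f^*$ is the Fenchel conjugate. This standard fact is needed only to define the algorithm. Strong convexity gives
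$$D_f(x,y)\ge\frac\kappa2\|x-y\|^2,\qquad \|\nabla f(x)-\nabla f(y)\|\ge\kappa\|x-y\|.\tag{2.1}$$
Expanding the definition gives the three-point identity
$$D_f(x,z)=D_f(x,y)+D_f(y,z)+\langle\nabla f(y)-\nabla f(z),x-y\rangle.\tag{2.2}$$
The *Bregman projection* $y=P_C^f(x)$ is the unique minimizer of $D_f(\cdot,x)$ over $C$. Its first-order optimality condition is
$$\langle\nabla f(x)-\nabla f(y),y-u\rangle\ge0\qquad\forall u\in C.\tag{2.3}$$

We also use the well-known fact that $\nabla f$ is uniformly continuous on bounded sets. Indeed, for $t=\|x-y\|$ and $\|h\|=1$, (2.2) gives
$$t\langle\nabla f(x)-\nabla f(y),h\rangle\le D_f(y+th,y)+D_f(y,x)=o(t),$$
uniformly in $h$ and in bounded $x,y$.

## 3. Algorithm and convergence analysis

The conditions of [13] are the following.

- $(A_1)$ $f:E\to\mathbb R$ is Legendre and $\kappa$-strongly convex, and it is bounded and uniformly Fréchet differentiable on bounded sets.
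- $(A_2)$ $f$ is strongly coercive.
- $(A_3)$ $A:E\to E^*$ is quasi-monotone and $L$-Lipschitz, with $L>0$.
- $(A_4)$ $DVI(C,A)\ne\emptyset$.
- $(A_5)$ If $z_n\in C$ and $z_n\rightharpoonup z$, then $\|Az\|\le\liminf_n\|Az_n\|$.

We have supplied the words "on bounded sets" in $(A_1)$, since a strongly convex function on a nonzero space is unbounded. The two added conditions are these.

- $(A_6)$ Every $z\in C$ with $Az=0$ belongs to $DVI(C,A)$.
- $(A_7)$ If $z_n\rightharpoonup z$, then $\nabla f(z_n)\rightharpoonup\nabla f(z)$.

Condition $(A_6)$ holds if $A$ is pseudo-monotone, or if $A$ has no zero in $C$, as assumed in [8, Theorem 4.1]. Condition $(A_7)$ holds in finite dimensions, and for $f=\frac12\|\cdot\|^2$ on a Hilbert space.

**Algorithm 1** ([13]).

**Initialization.** Fix $w_0,x_1\in C$, $\gamma_1>0$ and $0<\sigma<\min\{1,\kappa\}$. Let the parameters satisfy
$$\beta_n\ge1,\quad\theta_n\ge0,\quad\sum_n(\beta_n-1)<\infty,\quad\sum_n\theta_n<\infty,$$
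$$0<\varphi_1\le t_n\le1,\qquad0<a\le\alpha_{n+1}\le\alpha_n\le b<1.$$

**Iterative steps.** For $n\ge1$, compute:

*Step 1.* $w_n=\nabla f^*\big((1-\alpha_n)\nabla f(x_n)+\alpha_n\nabla f(w_{n-1})\big)$.

*Step 2.* $y_n=P_C^f\big(\nabla f^*(\nabla f(w_n)-\gamma_nAw_n)\big)$.

*Step 3.* $x_{n+1}=\nabla f^*\big(t_n\nabla f(y_n)+(1-t_n)\nabla f(w_n)-t_n\gamma_n(Ay_n-Aw_n)\big)$ and
$$\gamma_{n+1}=\min\left\{\frac{\sigma\|y_n-w_n\|}{\|Ay_n-Aw_n\|},\ \beta_n\gamma_n+\theta_n\right\},$$
where the fraction is $+\infty$ if $Ay_n=Aw_n$.

**Remark 3.1.** *Assume $(A_1)$–$(A_3)$ and fix $\mu\in(\sigma,\kappa)$. Then $\gamma_n\ge\underline\gamma:=\min\{\gamma_1,\sigma/L\}$, and there is $N$ such that*
$$\gamma_n\|Ay_n-Aw_n\|\le\mu\|y_n-w_n\|\qquad\forall n\ge N.\tag{3.1}$$

*Proof.* The lower bound follows by induction. The products $\pi_n=\prod_{k<n}(\beta_k+\theta_k/\underline\gamma)$ converge, and $\gamma_n/\pi_n$ is nonincreasing. Hence $\gamma_n$ has a positive limit, and $\sigma\gamma_n/\gamma_{n+1}\le\mu$ for large $n$. Now use $\gamma_{n+1}\|Ay_n-Aw_n\|\le\sigma\|y_n-w_n\|$. □

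We rewrite the algorithm in terms of
$$v_n=\nabla f(w_n)-\nabla f(y_n)+\gamma_n(Ay_n-Aw_n),\qquad\lambda_n=(1-\alpha_{n+1})t_n\in[(1-b)\varphi_1,1].$$
Step 3 and the following Step 1 say that
$$\nabla f(x_{n+1})=\nabla f(w_n)-t_nv_n,\qquad\nabla f(w_{n+1})=\nabla f(w_n)-\lambda_nv_n.\tag{3.2}$$
By (2.3), Step 2 gives
$$\gamma_n\langle Ay_n,y_n-u\rangle\le\langle v_n,y_n-u\rangle\qquad\forall u\in C.\tag{3.3}$$
The recursion for $w_n$ no longer involves $x_n$.

**Lemma 3.1.** *Assume $(A_1)$–$(A_4)$ and put $c=(1-b)\varphi_1(\kappa-\mu)/2$. For $p\in DVI(C,A)$ and $n\ge N$,*
$$D_f(p,w_{n+1})\le D_f(p,w_n)-c\|y_n-w_n\|^2.$$

*Proof.* Since $y_n\in C$, (3.3) gives $\langle v_n,y_n-p\rangle\ge0$. Using this, $\lambda_n\le1$, and (2.2) for each of the two equalities, we obtain
$$\begin{aligned}
D_f(p,w_n)-D_f(p,w_{n+1})
&=D_f(w_{n+1},w_n)+\lambda_n\langle v_n,w_{n+1}-p\rangle\\
&\ge\lambda_n\big[D_f(w_{n+1},w_n)+\langle v_n,w_{n+1}-y_n\rangle\big]\\
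&=\lambda_n\big[D_f(w_{n+1},y_n)+D_f(y_n,w_n)+\gamma_n\langle Ay_n-Aw_n,w_{n+1}-y_n\rangle\big].
\end{aligned}$$
Put $s=\|w_{n+1}-y_n\|$ and $d=\|y_n-w_n\|$. By (2.1) and (3.1), the last bracket is at least $\frac\kappa2(s^2+d^2)-\mu sd\ge\frac{\kappa-\mu}2d^2$. □

**Lemma 3.2.** *Let $A:E\to E^*$ be quasi-monotone and continuous. Suppose that $z_k\rightharpoonup z\in C\setminus DVI(C,A)$ and that $\limsup_k\langle Az_k,z_k-u\rangle\le0$ for every $u\in C$. Then $\|Az_k\|\to0$.*

*Proof.* Choose $u\in C$ with $\langle Au,z-u\rangle>0$. Since $A$ is continuous at $u$ and the bounded sequence $\{z_k\}$ tends weakly to $z$, there is $r>0$ such that, for all large $k$,
$$\langle A(u+h),z_k-u-h\rangle>0\qquad\text{whenever }\|h\|\le r.$$
Quasi-monotonicity gives $\langle Az_k,h\rangle\le\langle Az_k,z_k-u\rangle$ for these $h$. Taking the supremum over $h$ yields
$$r\|Az_k\|\le\langle Az_k,z_k-u\rangle,$$
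and the claim follows. □

**Theorem 3.1.** *Assume $(A_1)$–$(A_5)$ and let $\{x_n\}$ be generated by Algorithm 1.*

*(i) The sequence $\{x_n\}$ is bounded and $x_{n+1}-w_n\to0$. Each weak cluster point of $\{x_n\}$ belongs to $DVI(C,A)$ or is a zero of $A$ in $C$. In particular, it belongs to $VI(C,A)$.*

*(ii) If $(A_6)$ and $(A_7)$ also hold, then $\{x_n\}$ converges weakly to a point of $DVI(C,A)\subset VI(C,A)$.*

*Proof.* (i) By Lemma 3.1, $D_f(p,w_n)$ converges for every $p\in DVI(C,A)$, and $y_n-w_n\to0$. By (2.1), $\{w_n\}$ is bounded. The uniform continuity of $\nabla f$ on bounded sets and (3.1) give $v_n\to0$. By (2.1) and (3.2),
$$\kappa\|x_{n+1}-w_n\|\le\|v_n\|\to0.$$
Thus $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ are bounded and have the same weak cluster points, which lie in $C$.

Let $y_{n_k}\rightharpoonup z\notin DVI(C,A)$. Since $v_n\to0$ and $\gamma_n\ge\underline\gamma$, (3.3) shows that Lemma 3.2 applies to $z_k=y_{n_k}$. Hence $\|Ay_{n_k}\|\to0$, and $Az=0$ by $(A_5)$.

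(ii) Let $p,p'$ be weak cluster points. By (i) and $(A_6)$, they lie in $DVI(C,A)$. Therefore
$$\langle\nabla f(w_n),p-p'\rangle=f(p)-f(p')-D_f(p,w_n)+D_f(p',w_n)$$
converges. By $(A_7)$, its limit equals both $\langle\nabla f(p),p-p'\rangle$ and $\langle\nabla f(p'),p-p'\rangle$. Strong convexity forces $p=p'$. A bounded sequence in a reflexive space with only one weak cluster point converges weakly. □

**Remark 3.2.** Both added conditions are implicit in the proof in [13]. Lemma 3.13 there gives the alternative "$z\in DVI(C,A)$ or $Az=0$", and the second possibility is then discarded. Condition $(A_6)$ justifies that step.

Lemma 2.8 there asserts that
$$\liminf_n D_f(z,z_n)<\liminf_n D_f(y,z_n)\qquad\text{whenever }z_n\rightharpoonup z\ne y.\tag{3.4}$$
Under $(A_1)$, this property is equivalent to $(A_7)$. To see this, note that $\{\nabla f(z_n)\}$ and $\{D_f(z,z_n)\}$ are bounded. Along any subsequence on which $\nabla f(z_n)\rightharpoonup\xi$,
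$$D_f(y,z_n)-D_f(z,z_n)\to f(y)-f(z)-\langle\xi,y-z\rangle.$$
This limit is positive for every $y\ne z$ exactly when $\xi=\nabla f(z)$. Thus $(A_7)$ implies (3.4), and (3.4), applied to such subsequences, implies $(A_7)$.

**Remark 3.3.** The proof uses only $0\le\alpha_n\le b<1$. The monotonicity of $\{\alpha_n\}$ and its positive lower bound are unnecessary.

The $O(1/\sqrt n)$ rate of [13, Theorem 3.2] follows in the form below, without the added conditions.

**Theorem 3.2.** *Assume $(A_1)$–$(A_4)$. For $p\in DVI(C,A)$ and $n\ge N$,*
$$\min_{N\le i\le n}\|y_i-w_i\|\le\left(\frac{D_f(p,w_N)}{c\,(n-N+1)}\right)^{1/2}.$$

*Proof.* Sum the inequality of Lemma 3.1 from $N$ to $n$. □

## 4. Counterexamples

This section is not used in the proof of Theorem 3.1. It shows that neither $(A_6)$ nor $(A_7)$ can be omitted, even if one asks only for a weak limit in $VI(C,A)$.

In both examples $\kappa>\frac12$, the mapping $A$ is $\frac12$-Lipschitz, and we take
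$$\alpha_n=\sigma=\tfrac12,\qquad t_n=\beta_n=\gamma_1=1,\qquad\theta_n=0,\qquad w_0=x_1.$$
Then $w_1=x_1$, $\gamma_n\equiv1$, and Lemma 3.1 holds with $N=1$. Whenever the point projected in Step 2 already lies in $C$, we have
$$\nabla f(y_n)=\nabla f(w_n)-Aw_n,\qquad\nabla f(w_{n+1})=\nabla f(w_n)-\tfrac12Ay_n.\tag{4.1}$$
By Theorem 3.1(i), it suffices to show that $\{w_n\}$ has no weak limit.

Both mappings have the form $Ax=\rho(x)Jx$ on a Hilbert space, where $\rho\ge0$ and $J$ is a bounded linear operator with $J^*=-J$. For such a mapping,
$$\langle Ax,y-x\rangle=\rho(x)\langle Jx,y\rangle,\qquad\langle Ay,y-x\rangle=\rho(y)\langle Jx,y\rangle.$$
Hence $A$ is quasi-monotone and $C\cap\ker J\subset DVI(C,A)$.

**Example 4.1** (all conditions except $(A_6)$). Let $E=C=\mathbb R^2$, identified with the complex plane, and let
$$f(x)=\tfrac12|x|^2,\qquad Ax=i\rho(x)x,\qquad\rho(x)=\tfrac16\min\{1,\max\{|x|-1,0\}\}.$$
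The mapping $A$ is continuous and piecewise smooth, with derivative of norm at most $\frac16+\frac26$. It is therefore $\frac12$-Lipschitz, and $(A_1)$–$(A_5)$ and $(A_7)$ hold.

Start at $x_1=2$. Lemma 3.1 with $p=0$ gives $|w_n|\le2$. Put $d_n=|w_n|-1$ and suppose that $d_n>0$, as is true for $n=1$. With $r=\rho(w_n)=d_n/6$ and $s=\rho(y_n)$, (4.1) reads
$$y_n=(1-ir)w_n,\qquad w_{n+1}=\left(1-\frac{rs}2-\frac{is}2\right)w_n.$$
Since $|w_n|\le|y_n|\le|w_n|+2r$, we have $r\le s\le2r$. Therefore $|w_{n+1}|\ge|w_n|-2r^2$, that is,
$$d_{n+1}\ge d_n(1-d_n/18)>0.$$
If $\sum d_n$ were finite, this inequality would bound $d_n$ away from zero, which is absurd. So $\sum d_n=\infty$.

The $n$th step turns $w_n$ clockwise through an angle between $\arctan(d_n/12)$ and $\pi/4$. Consequently $\{w_n\}$ visits every closed quadrant infinitely often. As $|w_n|>1$, it does not converge.

**Example 4.2** (all conditions except $(A_7)$). We first construct a Euclidean orbit that converges weakly but not strongly. We then choose $f$ so that an extra coordinate oscillates along this orbit.

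*The mapping.* On $\ell^2$, with standard basis $e_1,e_2,\dots$, let
$$Te_k=\sqrt{1-2^{-k}}\,e_{k+1},\qquad B=T-T^*,\qquad M=T+T^*.$$
Then $\|B\|,\|M\|\le2$, and we have the positive commutator identity (compare [9])
$$q(h):=\langle Mh,Bh\rangle=\|Th\|^2-\|T^*h\|^2=\sum_{k\ge1}2^{-k}\langle h,e_k\rangle^2.$$
Thus $q$ is weakly sequentially continuous and is positive away from $0$.

Let $K$ be the closed ball of radius $2$ about $0$, let $P$ be the metric projection onto $K$, and put
$$F(h)=\tfrac1{100}\,q(Ph)\,BPh.$$
On $K$ we have $q\le2$ and $\|Bh\|\le4$, and $q$ is $2$-Lipschitz. Hence $F$ is $\frac{12}{100}$-Lipschitz on $\ell^2$. Also, $F(h)$ is a nonnegative multiple of $Bh$. On $K$, the mapping $F$ is weakly sequentially continuous, and it vanishes only at $0$ because $\langle Mh,F(h)\rangle=q(h)^2/100$. It follows that $(A_3)$–$(A_6)$ hold for
$$E=\mathbb R\oplus_2\ell^2,\qquad C=\mathbb R\times K,\qquad A(s,h)=(0,F(h)).$$

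*The orbit.* Define
$$h_1=\tfrac12(e_1-e_2),\qquad g_n=h_n-F(h_n),\qquad h_{n+1}=h_n-\tfrac12F(g_n).$$
As long as $\|h_n\|\le1$, we have $g_n\in K$, so this is Algorithm 1 for $(K,F)$ with the function $\frac12\|\cdot\|^2$. Lemma 3.1 with $p=0$ shows inductively that $\|h_n\|\le1$ for all $n$, and then that $F(h_n)=h_n-g_n\to0$. Every weak cluster point is therefore a zero of $F$ in $K$, so $h_n\rightharpoonup0$.

Put $m_n=(h_n+h_{n+1})/2$. From $\|F(h_n)-F(g_n)\|\le\frac12\|F(h_n)\|$ we get $\|F(h_n)\|\le2\|F(g_n)\|$. Hence
$$\|m_n-g_n\|=\|F(h_n)-\tfrac14F(g_n)\|\le3\|F(g_n)\|\le\tfrac{12}{100}q(g_n).$$
It follows that $\langle Mm_n,Bg_n\rangle\ge q(g_n)-8\|m_n-g_n\|\ge0$, and so
$$\langle Mh_{n+1},h_{n+1}\rangle-\langle Mh_n,h_n\rangle=-\langle Mm_n,F(g_n)\rangle\le0.$$
Thus $-2\|h_n\|^2\le\langle Mh_n,h_n\rangle\le\langle Mh_1,h_1\rangle<0$, which gives $\inf_n\|h_n\|>0$.

Since $h_n\to0$ coordinatewise, we can choose indices $n_1<n_2<\cdots$ and disjoint finite sets of coordinates $I_j$ such that the part of $h_{n_j}$ outside $I_j$ has norm at most $1/j$. Let $Q$ be the projection onto the coordinates in $\bigcup_jI_{2j}$. Then $\|Qh_{n_j}\|$ tends to $0$ along odd $j$ and has a positive lower limit along even $j$. So $\|Qh_n\|$ does not converge.

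*The Bregman function.* Define
$$\phi(\xi,h)=\tfrac12\xi^2+\tfrac12\|h\|^2+\varepsilon e^{-\|Qh\|^2}\sin\xi.$$
The function $e^{-\|Qh\|^2}\sin\xi$ has a bounded second derivative. We may therefore fix $\varepsilon>0$ so that $\frac23I\le\nabla^2\phi\le\frac32I$. The conjugate $f=\phi^*$ has the same Hessian bounds, so it satisfies $(A_1)$ and $(A_2)$ with $\kappa=\frac23$. Moreover,
$$\nabla f^*(0,h)=\nabla\phi(0,h)=\big(\varepsilon e^{-\|Qh\|^2},h\big).$$

Start Algorithm 1 for $(C,A)$ at $x_1=\nabla f^*(0,h_1)\in C$. Since $\nabla f^*(0,g_n)\in C$, induction with (4.1) gives $y_n=\nabla f^*(0,g_n)$ and
$$w_n=\big(\varepsilon e^{-\|Qh_n\|^2},h_n\big).$$
The first coordinate does not converge, so $\{w_n\}$ has no weak limit.

## 5. Conclusions

The analysis of Algorithm 1 of [13] can be summarized as follows.

(i) The algorithm is a relaxed Bregman version of Tseng's method. One descent inequality and one application of quasi-monotonicity on a ball show that, under $(A_1)$–$(A_5)$, its iterates are bounded and all their weak cluster points are solutions.

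(ii) With $(A_6)$ and $(A_7)$ added, the whole sequence converges weakly to a dual solution, for all parameters allowed in [13].

(iii) If either added condition is omitted, weak convergence can fail. In particular, [13, Theorem 3.1] does not hold as printed.

The linear convergence results of [13] concern a different algorithm and are not considered here.

## References

[1] Alacaoglu, A.; Böhm, A.; Malitsky, Y. Beyond the golden ratio for variational inequality algorithms. arXiv:2212.13955.

[2] Aussel, D.; Hadjisavvas, N. On quasimonotone variational inequalities. *J. Optim. Theory Appl.* **121** (2004), 445–450.

[3] Bauschke, H.H.; Borwein, J.M.; Combettes, P.L. Bregman monotone optimization algorithms. *SIAM J. Control Optim.* **42** (2003), 596–636.

[4] Boţ, R.I.; Csetnek, E.R.; Vuong, P.T. The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. *European J. Oper. Res.* **287** (2020), 49–60.

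[5] Kiwiel, K.C. Convergence and efficiency of subgradient methods for quasiconvex minimization. *Math. Program.* **90** (2001), 1–25.

[6] Liu, H.; Yang, J. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Comput. Optim. Appl.* **77** (2020), 491–508.

[7] Malitsky, Y. Golden ratio algorithms for variational inequalities. *Math. Program.* **184** (2020), 383–410.

[8] Peng, J.W.; Luo, J.J.; Adamu, A. A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces. arXiv:2601.10370.

[9] Putnam, C.R. *Commutation properties of Hilbert space operators and related topics.* Springer, 1967.

[10] Solodov, M.V.; Svaiter, B.F. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Math. Oper. Res.* **25** (2000), 214–230.

[11] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

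[12] Wang, Z.B.; Sunthrayuth, P.; Adamu, A.; Cholamjiak, P. Modified accelerated Bregman projection methods for solving quasi-monotone variational inequalities. *Optimization* **73** (2024), 2053–2087.

[13] Wang, Z.B.; Zhang, Z.C.; Chen, Z.Y.; Sunthrayuth, P. Convergence analysis of Bregman projection methods with a new extrapolation technique for solving variational inequalities in reflexive Banach spaces. *Carpathian J. Math.* **41** (2025), 913–936.

[14] Ye, M.; He, Y. A double projection method for solving variational inequalities without monotonicity. *Comput. Optim. Appl.* **60** (2015), 141–150.

[15] Zhang, Y.; Liu, H. Asymptotic properties of a forward-backward-forward differential equation and its discrete version for solving quasimonotone variational inequalities. arXiv:2508.18866.
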